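\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\vx}[1]{\mathbf{#1}}
\newcommand{\Oso}{\Omega_{\mathrm{SO}}}
\newcommand{\vd}{\mathbf{v}^{\mathrm{d}}}
\DeclareMathOperator{\sat}{sat}

\title{A Matrix-Free Stability Proof for Integral Line-of-Sight\\
Path Following of Magnetic Helical Microswimmers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mohammadi and Spong proposed a damped integral line-of-sight (ILOS) law that steers a
planar kinematic model of a helical microswimmer to a straight line. Their stability
result asserts that the unsaturated error dynamics are globally exponentially stable and
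input-to-state stable when a Lyapunov matrix equation has a suitable solution. We derive
both properties, for all positive gains, from one scalar differential inequality. We also
give a short direct solution of the quadratic program that enforces the step-out
frequency. With equal weights in that program, the saturated loop converges practically
whenever the bound on the cross-track disturbance is below the top swimming speed. Two
clauses of the original statements are false as printed, namely the radius of the limiting
ball and the necessity of equal weights for continuity. We refute both, and we recover the
radius, under its original hypothesis, up to an absolute constant.
\end{abstract}

\section{Introduction}

A magnetic helical microswimmer advances like a corkscrew when an external field spins it
about its axis. Such devices are candidates for medical tasks inside the
body~\cite{Abbott}. A feedback law for them has two difficulties to overcome. The swimmer
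drifts under its own weight~\cite{Mahoney}, and it loses synchrony with the field if it is
driven above a limit called the \emph{step-out frequency}.

Drift is a familiar problem in ship steering. B{\o}rhaug \emph{et al.}~\cite{Borhaug}
countered it by adding a nonlinear integrator to line-of-sight guidance. Caharija
\emph{et al.}~\cite{Caharija} developed the theory of this integral line-of-sight (ILOS)
law and tested it experimentally. Wiig \emph{et al.}~\cite{Wiig} proved its uniform
semiglobal exponential stability for underactuated vessels.

Mohammadi and Spong~\cite{MS} adapted ILOS guidance, with a damped integrator, to
microswimmers. They imposed the step-out limit through an optimal decision strategy
(ODS)~\cite{Spong}, that is, a quadratic program solved at each instant. Their main
stability result \cite[Prop.~4.3]{MS} concerns global exponential stability (GES) and
input-to-state stability (ISS) of the unsaturated error dynamics. Its proof regards the
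input of the integrator as a perturbation of a linear system. It therefore needs a Lyapunov
matrix equation, eigenvalue bounds for several matrices and a smallness condition, and it
concludes with two general theorems from~\cite{Khalil}. The companion result
\cite[Prop.~4.5]{MS} solves the quadratic program by means of the optimality theorem for
trust-region subproblems and a quartic equation. The sequel~\cite{MS2} extends the design
to curved paths without a new stability proof, and we know of no other proof of these
results.

The observation behind the present paper is that the nonlinear coupling does not have to be
dominated. After one linear substitution, it cancels exactly in the derivative of a square
plus an integral. Functions of this form are classical. They go back to Lur'e and
Postnikov (see \cite[Ch.~7]{Khalil}) and to the energy method for Li\'enard
equations~\cite{SC}, and they have been used for nonlinear proportional-integral control
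\cite[Prop.~8]{NDR}. What we supply is the substitution and the integrand for the ILOS
loop. Our treatment of the quadratic program also uses known ideas: the multiplier formula
for a quadratic on a sphere~\cite{FG}, and the standard argument that projection onto a
convex set is nonexpansive. Davydov and Bullo~\cite{DB} exploit such properties of
projections for a general class of optimization-based controllers.

\medskip
\noindent\textbf{Contributions of the paper.}
First, we prove GES and ISS of the unsaturated error dynamics for all positive gains
(Theorem~\ref{thm:main}). The proof uses no matrix equation, eigenvalue estimate or outside
stability theorem. Second, we solve the quadratic program by direct verification and show
that its solution is Lipschitz for all positive weights (Proposition~\ref{prop:qp}).
Third, for equal weights and a cross-track disturbance bound below the top swimming speed,
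we bound the ultimate error of the saturated loop (Proposition~\ref{prop:sat}). Finally, we
show that the radius stated in \cite[Prop.~4.3]{MS} can be too small, and that it is valid
under the same hypothesis after multiplication by an absolute constant.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:problem} lists the
statements to be proved. Section~\ref{sec:proof} contains the proofs.
Section~\ref{sec:examples} deals with the radius and gives two numerical examples, and
Section~\ref{sec:end} concludes.

\medskip
\noindent\textbf{Notation.}
The Euclidean norm is $|\cdot|$. As in~\cite{MS}, the norm of a signal is
$\|\vx{d}\|_\infty:=\sup_{t\ge0}\max_i|d_i(t)|$. For a symmetric positive definite matrix,
$\kappa(\vx{P}):=\lambda_{\max}(\vx{P})/\lambda_{\min}(\vx{P})$. Every $\limsup$ is taken
as $t\to\infty$. The gains $\alpha_{\mathrm d},\sigma_0,k_{\mathrm d},
\Delta_{\mathrm{LOS}}$ of~\cite{MS} are written $\alpha,\sigma,k,\Delta$.

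\section{Kinematic Model of the Helical Microswimmer}\label{sec:model}

We use the planar model of~\cite{Mahoney,MS}, in which the swimmer turns in synchrony with
the field and about the same axis. Its position $\vx{p}\in\mathbb{R}^2$ obeys
\begin{equation}\label{eq:model}
\dot{\vx{p}}=e_{11}\vx{u}+\vx{d}_\mu .
\end{equation}
Here $\vx{u}$ is the commanded angular velocity, $e_{11}>0$ is a physical constant, and the
disturbance $\vx{d}_\mu(t)$ is bounded and piecewise continuous. The step-out constraint is
$|\vx{u}|\le\Oso$ with $\Oso>0$, so the top swimming speed is $e_{11}\Oso$.

The target line $\mathcal{P}$ passes through the origin, with unit tangent $\hat{\vx{e}}$
and unit normal $\hat{\vx{e}}^\perp$. The cross-track error is
$\varepsilon:=\hat{\vx{e}}^\perp\cdot\vx{p}$, and the cross-track disturbance is
$d_\mu^\perp:=\hat{\vx{e}}^\perp\cdot\vx{d}_\mu$.

\section{Problem Formulation and Proof Strategy}\label{sec:problem}

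For gains $\alpha,\sigma,k,\Delta>0$, the ILOS law of~\cite{MS} consists of a reference
velocity and a scalar integrator,
\begin{equation}\label{eq:ilos}
\vd=\alpha\,(\Delta\,\hat{\vx{e}}-y\,\hat{\vx{e}}^\perp),\qquad
\dot s=-ks+g(y)\,\varepsilon,
\end{equation}
where
\[
y:=\varepsilon+\sigma s,\qquad g(y):=\frac{\Delta}{y^2+\Delta^2}.
\]
Under the unsaturated control $\vx{u}=\vd$, the state $\vx{x}:=[\varepsilon,\,s]^\top$
satisfies
\begin{equation}\label{eq:error}
\dot\varepsilon=-ay+\delta,\qquad \dot s=-ks+g(y)\,\varepsilon .
\end{equation}

\begin{remark}\label{rem:scaling}
Substituting~\eqref{eq:ilos} in~\eqref{eq:model} gives $a=e_{11}\alpha$ and
$\delta=d_\mu^\perp$. The error system printed in~\cite{MS} has $a=\alpha$ and
$\delta=\alpha d_\mu^\perp$. We cover both by allowing any $a>0$ and any bounded piecewise
continuous $\delta$. All closed-loop systems in this paper are locally Lipschitz in the
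state and have linear growth, so their solutions are unique and exist for all $t\ge0$.
\end{remark}

To describe the hypotheses of \cite[Prop.~4.3]{MS}, let $\vx{P}=[p_{ij}]$ be symmetric
positive definite and put
\[
\vx{A}:=-\begin{bmatrix}a&a\sigma\\0&k\end{bmatrix},\qquad
\vx{\Gamma}:=-(\vx{A}^\top\vx{P}+\vx{P}\vx{A}).
\]
The two conditions used there are
\begin{align}
\lambda_{\min}(\vx{\Gamma})&>\frac{p_{12}+\sqrt{p_{12}^2+p_{22}^2}}{\Delta},
\label{eq:C1}\\
\lambda_{\min}(\vx{\Gamma})&>\frac{p_{12}+\sqrt{p_{12}^2+p_{22}^2}}{\Delta}
+a\sqrt{p_{12}^2+p_{22}^2}.\label{eq:C2}
\end{align}

\noindent\textbf{The assertions of \cite[Prop.~4.3]{MS}.}
\begin{itemize}
\item[\textbf{A1)}] Under~\eqref{eq:C1}, system~\eqref{eq:error} with $\delta=0$ is GES,
and $\dot{\vx{p}}\to e_{11}\alpha\Delta\,\hat{\vx{e}}$ when $\vx{d}_\mu=\vx{0}$.
\item[\textbf{A2)}] Under~\eqref{eq:C2}, system~\eqref{eq:error} is ISS.
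\item[\textbf{A3)}] Under~\eqref{eq:C2}, if $\|\vx{d}_\mu\|_\infty<d^*$, then $\vx{x}$
approaches the ball of radius $\kappa(\vx{P})\,d^*$ about the origin.
\end{itemize}

\noindent\textbf{Proof Strategy.}
\begin{itemize}
\item[] \textbf{Step 1:} We prove A1 and A2 together, without~\eqref{eq:C1}
or~\eqref{eq:C2}, and obtain an explicit limiting ball. The particular radius in A3 is
incorrect, and Section~\ref{sec:examples} repairs it.
\item[] \textbf{Step 2:} We solve the quadratic program that imposes
$|\vx{u}|\le\Oso$, and then estimate the error of the saturated loop.
\end{itemize}

\section{Proof of the Straight-Line Path Following Results}\label{sec:proof}

\subsection{Step 1: Stability under ILOS guidance}

The estimates involve the positive constants
\begin{equation}\label{eq:const}
r:=\frac{\sigma}{k\Delta},\qquad \beta:=\frac ka+r,\qquad
\lambda:=\frac{k}{1+\beta},\qquad M:=1+\frac{ar}{\lambda}.
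\end{equation}

\begin{theorem}\label{thm:main}
Let $a,\sigma,k,\Delta>0$. There is a constant $C$, depending only on these four numbers,
such that every solution of~\eqref{eq:error} satisfies
\begin{equation}\label{eq:iss}
|\vx{x}(t)|\le C\big(e^{-\lambda t/2}\,|\vx{x}(0)|+\|\delta\|_\infty\big),\qquad t\ge0 .
\end{equation}
In particular, \eqref{eq:error} is ISS, and it is GES when $\delta=0$.
\end{theorem}

\begin{proof}
We use the linear coordinates $y=\varepsilon+\sigma s$ and
$\eta:=\beta\varepsilon-\sigma s$, for which $\eta+y=(1+\beta)\varepsilon$. Put
\[
\gamma(y):=\frac{k+\sigma g(y)}{1+\beta},\qquad m(y):=1+\frac{ar}{\gamma(y)} .
\]
Since $0<\sigma g\le kr\le k\beta$, we have $\lambda\le\gamma\le k$ and $1\le m\le M$. The
integrator equation reads $\sigma\dot s=(k+\sigma g)\varepsilon-ky=\gamma(\eta+y)-ky$.
Together with $a\beta=k+ar$, this turns~\eqref{eq:error} into
\begin{equation}\label{eq:new}
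\dot\eta=-\gamma\eta-\gamma m y+\beta\delta,\qquad
\dot y=\gamma\eta-(a+k-\gamma)y+\delta .
\end{equation}
Both damping coefficients are at least $\lambda$, because
$a+k-\gamma\ge a\ge k/\beta\ge\lambda$. Define
\[
V:=\eta^2+2\int_0^y m(\tau)\,\tau\,d\tau .
\]
As $g$ decreases with $|y|$, the function $m$ increases with $|y|$. Hence
\begin{equation}\label{eq:sandwich}
\eta^2+y^2\le V\le\eta^2+m(y)\,y^2\le M(\eta^2+y^2).
\end{equation}
In $\dot V=2\eta\dot\eta+2my\dot y$ the two terms containing $\eta y$ cancel, and so
\begin{align*}
\dot V&\le-2\lambda(\eta^2+my^2)+2\beta\eta\delta+2my\delta\\
&\le-\lambda(\eta^2+my^2)+\frac{\beta^2+m}{\lambda}\,\delta^2
\;\le\;-\lambda V+\frac{\beta^2+M}{\lambda}\,\delta^2 .
\end{align*}
The middle step applies $2bc\le\lambda b^2+c^2/\lambda$ twice. Multiplying by
$e^{\lambda t}$ and integrating, we obtain
\begin{equation}\label{eq:V}
V(t)\le e^{-\lambda t}\,V(0)+\frac{\beta^2+M}{\lambda^2}\,\|\delta\|_\infty^2 .
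\end{equation}
The linear map $\vx{x}\mapsto(\eta,y)$ is invertible, so \eqref{eq:sandwich}
and~\eqref{eq:V} give~\eqref{eq:iss}.
\end{proof}

The limiting ball and the limiting velocity can now be read off.

\begin{corollary}\label{cor:limit}
For all $a,\sigma,k,\Delta>0$, every solution of~\eqref{eq:error} satisfies
\begin{equation}\label{eq:ultimate}
\limsup|\varepsilon|\le R,\qquad \limsup|s|\le\frac{R}{k\Delta},\qquad
R:=\frac{\sqrt{2(\beta^2+M)}}{k}\,\|\delta\|_\infty .
\end{equation}
If $\vx{u}=\vd$ and $\vx{d}_\mu=\vx{0}$, then
$\dot{\vx{p}}\to e_{11}\alpha\Delta\,\hat{\vx{e}}$. In that case
$\mathcal{P}\times\{s=0\}$ is invariant, and the speed on it is $e_{11}\alpha\Delta$.
\end{corollary}

\begin{proof}
The first bound follows from~\eqref{eq:V} and
$|\varepsilon|=\frac\lambda k|\eta+y|\le\frac\lambda k\sqrt{2V}$. The second follows by
integrating $\dot s=-ks+g\varepsilon$, where $0<g\le1/\Delta$. If $\vx{d}_\mu=\vx{0}$, then
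$\dot{\vx{p}}=e_{11}\alpha(\Delta\hat{\vx{e}}-y\hat{\vx{e}}^\perp)$, and $y\to0$
by~\eqref{eq:iss}. The invariant set is the equilibrium $\vx{x}=\vx{0}$, on which $y=0$.
\end{proof}

This completes the proof of A1 and A2.

\begin{remark}
The choice of $V$ has a mechanical explanation. For $\delta=0$, system~\eqref{eq:error} is
the damped oscillator $\dot\varepsilon=-ay$,
$\dot y=(k+\sigma g(y))\varepsilon-(a+k)y$. Its energy
$\varepsilon^2+2a\int_0^y\tau\,(k+\sigma g(\tau))^{-1}d\tau$ is nonincreasing for any
positive gains, but the dissipation vanishes when $y=0$. Replacing $\varepsilon$ by $\eta$
shares the damping between the two coordinates and keeps the cancellation.
\end{remark}

\subsection{Step 2: The quadratic program and the saturated loop}

Fix constant estimates $\hat e_{11}>0$ and $\hat{\vx{d}}_\mu$ of the data
in~\eqref{eq:model}, and a weight $\vx{Q}=\operatorname{diag}\{q_1,q_2\}$ with $q_1,q_2>0$.
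The ODS controller selects the admissible $\vx{u}$ for which
$\hat e_{11}\vx{u}+\hat{\vx{d}}_\mu$ is closest to $\vd$ in the $\vx{Q}$-norm. After the
square is expanded, the problem is
\begin{equation}\label{eq:qp}
\min_{|\vx{u}|\le\Oso}J(\vx{u}),\qquad
J(\vx{u}):=\tfrac12\vx{u}^\top\vx{A}_\mu\vx{u}+\vx{G}^\top\vx{u},
\end{equation}
with $\vx{A}_\mu=\hat e_{11}^2\vx{Q}$ and
$\vx{G}=\hat e_{11}\vx{Q}(\hat{\vx{d}}_\mu-\vd)$. In~\cite{MS} this is written with the
exact data and with the opposite sign of $\vx{G}$. The next proposition holds for every
$\vx{G}$, so it covers that version too. Let
$\sat(\vx{v}):=\Oso\vx{v}/\max\{\Oso,|\vx{v}|\}$.

\begin{proposition}\label{prop:qp}
For all $q_1,q_2>0$ and $\vx{G}\in\mathbb{R}^2$, problem~\eqref{eq:qp} has the unique
solution $\vx{u}^*=-(\vx{A}_\mu+\nu\vx{I})^{-1}\vx{G}$. Here $\nu=0$ if
$|\vx{A}_\mu^{-1}\vx{G}|\le\Oso$, and otherwise $\nu$ is the unique positive root of
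\begin{equation}\label{eq:secular}
\frac{G_1^2}{(\hat e_{11}^2q_1+\nu)^2}+\frac{G_2^2}{(\hat e_{11}^2q_2+\nu)^2}=\Oso^2 .
\end{equation}
The map $\vx{G}\mapsto\vx{u}^*$ is globally Lipschitz. For $\Omega_0>0$, the formula
$\vx{u}^*=\sat(-\Omega_0\vx{G})$ holds for all $\vx{G}$ if and only if
$q_1=q_2=1/(\Omega_0\hat e_{11}^2)$.
\end{proposition}

\begin{proof}
For $\vx{G}\ne\vx{0}$, the left side of~\eqref{eq:secular} is continuous in $\nu\ge0$ and
decreases strictly to zero. Thus $\nu$ is well defined, $\vx{u}^*$ is admissible, and
either $\nu=0$ or $|\vx{u}^*|=\Oso$. For every admissible $\vx{w}$ it follows that
\begin{equation}\label{eq:vi}
(\vx{A}_\mu\vx{u}^*+\vx{G})\cdot(\vx{w}-\vx{u}^*)
=\nu\,(|\vx{u}^*|^2-\vx{u}^*\cdot\vx{w})\ge0 .
\end{equation}
Hence
$J(\vx{w})-J(\vx{u}^*)\ge\frac12(\vx{w}-\vx{u}^*)^\top\vx{A}_\mu(\vx{w}-\vx{u}^*)$, and
$\vx{u}^*$ is the unique minimizer.

Let $\vx{u}$ and $\tilde{\vx{u}}$ be the minimizers for $\vx{G}$ and $\tilde{\vx{G}}$. Use
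each as $\vx{w}$ in the inequality~\eqref{eq:vi} for the other, and add. This gives
\[
(\vx{u}-\tilde{\vx{u}})^\top\vx{A}_\mu(\vx{u}-\tilde{\vx{u}})
\le(\tilde{\vx{G}}-\vx{G})\cdot(\vx{u}-\tilde{\vx{u}}),
\]
so $|\vx{u}-\tilde{\vx{u}}|\le|\vx{G}-\tilde{\vx{G}}|/(\hat e_{11}^2\min\{q_1,q_2\})$.

If $\vx{A}_\mu=\vx{I}/\Omega_0$, then $\vx{u}^*$ is a positive multiple of $-\vx{G}$ of
length $\min\{\Omega_0|\vx{G}|,\Oso\}$, which is the stated formula. Conversely, that
formula for small $\vx{G}$ forces $\vx{A}_\mu^{-1}=\Omega_0\vx{I}$.
\end{proof}

\begin{remark}\label{rem:onlyif}
Since $\vx{G}$ is affine in $(\vx{p},s)$, the feedback is globally Lipschitz in the state.
It is therefore absolutely continuous along trajectories on bounded time intervals, whether
or not $q_1=q_2$. The clause of \cite[Prop.~4.5]{MS} that absolute continuity holds
\emph{only if} $q_1=q_2$ is thus false. Proposition~\ref{prop:qp} contains the rest of that
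statement.
\end{remark}

With equal weights and the model-free estimates $\hat e_{11}=1$,
$\hat{\vx{d}}_\mu=\vx{0}$ used in~\cite{MS}, the ODS controller is $\vx{u}=\sat(\vd)$.
Step~1 does not apply while this input saturates. A separate short argument gives the
practical convergence that is the design goal of~\cite{MS}.

\begin{proposition}\label{prop:sat}
Apply $\vx{u}=\sat(\vd)$ to~\eqref{eq:model}, with any positive gains in~\eqref{eq:ilos}.
If $D:=\|d_\mu^\perp\|_\infty<e_{11}\Oso$, then every solution satisfies
\[
\limsup|\varepsilon|\le\frac{\sigma}{2k}+Y,\qquad
Y:=\max\bigg\{\frac{D}{e_{11}\alpha},\ \frac{\Delta D}{\sqrt{e_{11}^2\Oso^2-D^2}}\bigg\}.
\]
The bound tends to zero as $\sigma/k\to0$, $\Delta\to0$ and $\alpha\to\infty$.
\end{proposition}

\begin{proof}
We have $\dot s=-(k+\sigma g)s+gy$ and $|g(y)\,y|\le\frac12$, so $\limsup|s|\le1/(2k)$.
Also,
\[
\dot\varepsilon=-\varphi(y)+d_\mu^\perp,\qquad
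\varphi(y):=e_{11}\,y\,\min\Big\{\alpha,\ \frac{\Oso}{\sqrt{y^2+\Delta^2}}\Big\}.
\]
The function $\varphi$ is odd and strictly increasing, and $\varphi(Y)=D$. Fix $\zeta>0$
and consider times so large that $\sigma|s|\le\sigma/(2k)+\zeta$. Whenever
$|\varepsilon|\ge\sigma/(2k)+Y+2\zeta$, the number $y$ has the sign of $\varepsilon$ and
$|y|\ge Y+\zeta$. At such times $|\varepsilon|$ decreases at a rate of at least
$\varphi(Y+\zeta)-D>0$. Hence $|\varepsilon|\le\sigma/(2k)+Y+2\zeta$ from some time on.
Now let $\zeta\to0$.
\end{proof}

Some restriction on $D$ is unavoidable, since a constant $d_\mu^\perp>e_{11}\Oso$ drives
$\varepsilon$ to infinity under every admissible control.

\section{The Limiting Radius and Numerical Examples}\label{sec:examples}

Nothing in Section~\ref{sec:proof} depends on this section. Its purpose is to compare our
bounds with the statements of~\cite{MS} that are phrased in terms of $\vx{P}$.

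\begin{example}[A3 fails]\label{ex:radius}
Take $e_{11}=\alpha=k=1$, $\Delta=2$ and $\sigma=0.1$, so that the two scalings in
Remark~\ref{rem:scaling} coincide. For $\vx{P}=\vx{I}$ we find
$\lambda_{\min}(\vx{\Gamma})=1.9$, while the right side of~\eqref{eq:C2} is $1.5$. Let
$\vx{d}_\mu\equiv\hat{\vx{e}}^\perp=[0,\,1]^\top$ and $d^*=1.01$. At
$\vx{x}=[25/26,\,10/26]^\top$ we have $y=1$ and $g(y)=2/5$, so this point is an equilibrium
of~\eqref{eq:error}. Its norm is $\sqrt{725}/26>1.03>\kappa(\vx{P})\,d^*$.
\end{example}

The radius in A3 is nevertheless valid up to an absolute constant. To see this, we only
need to bound the constants in~\eqref{eq:ultimate}. We have not tried to optimize the
numerical factors.

\begin{corollary}\label{cor:radius}
Condition~\eqref{eq:C1} implies $\sigma/\Delta<k+k^2/a$. If~\eqref{eq:C2} holds,
$\delta=a\,d_\mu^\perp$ as in~\cite{MS}, and $\|\vx{d}_\mu\|_\infty<d^*$, then
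\[
\limsup|\varepsilon|\le15\,d^*,\qquad
\limsup|\vx{x}|\le34\sqrt{\kappa(\vx{P})}\,d^*\le34\,\kappa(\vx{P})\,d^* .
\]
\end{corollary}

\begin{proof}
Both conditions are homogeneous in $\vx{P}$, so assume $p_{22}=1$. Write $p:=p_{12}$,
$\theta:=\sqrt{1+p^2}-p$, $n:=a/k$ and $\rho:=\lambda_{\min}(\vx{\Gamma})/k$. Then
$1/\theta=\theta+2p$, and~\eqref{eq:C1} says that $1/(k\Delta)<\theta\rho$. Evaluating the
quadratic form of $\vx{\Gamma}$ at $[0,\,1]^\top$ and at $[-\sigma,\,1]^\top$ gives
\begin{equation}\label{eq:test}
\rho\le2(1+n\sigma p),\qquad (1+\sigma^2)\rho\le2(1-\sigma p).
\end{equation}
Since $\theta(1+\sigma^2)-2\sigma(1-\sigma p)=(\sigma-\theta)^2/\theta\ge0$, the second
inequality yields $r<\sigma\theta\rho\le\theta^2$. If $r>1$, then $\theta>1$ and $p<0$, and
the first inequality yields
\[
nr<2\theta\,n\sigma(1-n\sigma|p|)\le\frac{\theta}{2|p|}
=\frac{\theta^2}{\theta^2-1}<\frac{r}{r-1}.
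\]
Thus $nr<n+1$, which is also true when $r\le1$. This is the first claim.

Now assume~\eqref{eq:C2}, which implies both~\eqref{eq:C1} and $n<\rho$. Whatever the sign
of $p$, one of the inequalities~\eqref{eq:test} gives $\rho\le2$. Therefore $n<2$, $nr<3$
and $n\beta=1+nr<4$, and
\[
n^2(\beta^2+M)=(n\beta)^2+n^2+(nr)\,n\,(n+n\beta)<16+4+36=56 .
\]
As $\|\delta\|_\infty\le\sqrt2\,a\,d^*$, the number $R$ in~\eqref{eq:ultimate} is at most
$2\sqrt{56}\,d^*<15\,d^*$. Finally, $\operatorname{tr}\vx{P}=\det\vx{P}+1+p^2$, so
$\kappa=\kappa(\vx{P})$ satisfies
\[
\sqrt\kappa+\frac1{\sqrt\kappa}=\frac{\operatorname{tr}\vx{P}}{\sqrt{\det\vx{P}}}
\ge2\sqrt{1+p^2}=\theta+\frac1\theta .
\]
Hence $\theta\le\sqrt\kappa$ and $1/(k\Delta)<2\sqrt\kappa$. By~\eqref{eq:ultimate},
$\limsup|\vx{x}|\le15\sqrt{1+4\kappa}\,d^*\le34\sqrt\kappa\,d^*$.
\end{proof}

\begin{example}[The gains simulated in~\cite{MS}]
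In SI units these are $\alpha=600$, $\sigma=0.01$, $k=0.15$ and
$\Delta=7.5\times10^{-4}$, with $e_{11}=9.3\times10^{-5}$. Then $\sigma/\Delta>13$, whereas
$k+k^2/a<0.6$ both for $a=\alpha$ and for $a=e_{11}\alpha$. By Corollary~\ref{cor:radius},
no $\vx{P}$ satisfies~\eqref{eq:C1}. Theorem~\ref{thm:main} shows that the unsaturated
error dynamics are nonetheless GES and ISS for these gains.
\end{example}

\section{Concluding Remarks and Open Directions}\label{sec:end}

In the coordinates~\eqref{eq:new}, the unsaturated ILOS loop consists of two damped scalar
equations whose coupling does not change $V$. This gives GES and ISS at once, for all
positive gains. The proof of Theorem~\ref{thm:main} uses the form of $g$ only through its
regularity, its bounds and its monotonicity in $|y|$.

The results are limited to straight lines and to the planar model~\eqref{eq:model}. They
require a damped integrator, and for the saturated loop we have proved an ultimate bound
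only for equal weights. It would be useful to know whether the same cancellation can be
carried over to the curved paths of~\cite{MS2}, and to find the best constant in
Corollary~\ref{cor:radius}.

\begin{thebibliography}{99}

\bibitem{Abbott}
J.~J. Abbott, K.~E. Peyer, M.~C. Lagomarsino, L.~Zhang, L.~Dong, I.~K. Kaliakatsos, and
B.~J. Nelson, ``How should microrobots swim?'' \emph{Int. J. Robot. Res.}, vol.~28,
pp.~1434--1447, 2009.

\bibitem{Mahoney}
A.~W. Mahoney, J.~C. Sarrazin, E.~Bamberg, and J.~J. Abbott, ``Velocity control with
gravity compensation for magnetic helical microswimmers,'' \emph{Adv. Robot.}, vol.~25,
pp.~1007--1028, 2011.

\bibitem{Borhaug}
E.~B{\o}rhaug, A.~Pavlov, and K.~Y. Pettersen, ``Integral LOS control for path following
of underactuated marine surface vessels in the presence of constant ocean currents,'' in
\emph{Proc. 47th IEEE Conf. Decision and Control}, 2008.

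\bibitem{Caharija}
W.~Caharija \emph{et al.}, ``Integral line-of-sight guidance and control of underactuated
marine vehicles: Theory, simulations, and experiments,'' \emph{IEEE Trans. Control Syst.
Technol.}, vol.~24, pp.~1623--1642, 2016.

\bibitem{Wiig}
M.~S. Wiig, K.~Y. Pettersen, and T.~R. Krogstad, ``Uniform semiglobal exponential
stability of integral line-of-sight guidance laws,'' \emph{IFAC-PapersOnLine}, vol.~48,
no.~16, pp.~61--68, 2015.

\bibitem{MS}
A.~Mohammadi and M.~W. Spong, ``Integral line-of-sight path following control of magnetic
helical microswimmers subject to step-out frequencies,'' \emph{Automatica}, vol.~128,
109554, 2021. Statements and numbering are those of arXiv:2104.14241.

\bibitem{Spong}
M.~W. Spong, J.~S. Thorp, and J.~M. Kleinwaks, ``The control of robot manipulators with
bounded input,'' \emph{IEEE Trans. Autom. Control}, vol.~31, pp.~483--490, 1986.

\bibitem{Khalil}
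H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{MS2}
A.~Mohammadi and M.~W. Spong, ``Integral line-of-sight curved path following of helical
microswimmers actuated by rotating magnetic dipoles,'' arXiv:2206.02287, 2022.

\bibitem{SC}
G.~Sansone and R.~Conti, \emph{Non-linear Differential Equations}. Macmillan, 1964.

\bibitem{NDR}
``A new type of nonlinear disturbance rejection,'' preprint, arXiv:2410.05490, 2024.

\bibitem{FG}
G.~E. Forsythe and G.~H. Golub, ``On the stationary values of a second-degree polynomial
on the unit sphere,'' \emph{J. Soc. Indust. Appl. Math.}, vol.~13, pp.~1050--1068, 1965.

\bibitem{DB}
A.~Davydov and F.~Bullo, ``Exponential stability of parametric optimization-based
controllers via Lur'e contractivity,'' arXiv:2403.08159, 2024.

\end{thebibliography}

\end{document}
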